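\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\pr}{\mathsf P}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cT}{\mathcal T}
\newcommand{\cTa}{\mathcal T_{\mathrm{aff}}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\bb}{\mathbf b}
\newcommand{\bx}{\mathbf x}
\newcommand{\bX}{\mathbf X}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bV}{\mathbf V}
\newcommand{\id}{\mathrm{id}}
\newcommand{\weak}{\stackrel{\mathrm W}{\longrightarrow}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{note}{Note}

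\title{Identification and confidence ellipsoids for regression by
observations from a mixture with unobserved regional effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture with known varying concentrations is considered in which the region
of a subject affects its variables directly. Each region shifts and rescales
every variable by unknown functions of the preceding variables. These functions
are common to the components and may depend on the concentrations in any way.
The distribution of each of the $M$ components in each region is shown to be
identified, whatever these distributions are, from $M(M+1)$ regions with
concentrations in general position. Without rescaling, $2M$ such regions
suffice and $2M-1$ do not. For affine effects, a fixed number of large regions
and a further rank condition on the concentrations, asymptotic confidence
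ellipsoids of diameter of order $n^{-1/2}$ are constructed for the regression
coefficients. Here the components must have fourth moments, charge no
hyperplane and not all coincide. For pure shifts, under a rank condition and
bounded sixth moments, the minimax rate for a difference of component means is
$n^{-1/6}$, and three subjects per region are enough to attain it.
\end{abstract}

\section{Introduction}\label{SecIntro}

This paper deals with linear regression in a finite mixture whose mixing
probabilities (concentrations) are known and change from one region to another,
when the region also has a direct and unknown influence on the observed
variables.

The usual model of mixture with varying concentrations \cite{Autin,MS} excludes
such an influence: a component has the same distribution in all regions. Under
this assumption, weighted least squares estimates of the regression coefficients
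of the components were studied in \cite{LM}. Miroshnichenko and Maiboroda
\cite{MM} constructed nonparametric and parametric confidence ellipsoids for
them.

The example in \cite{MM} shows how much depends on the assumption. Examination
scores of Ukrainian school leavers were combined there with regional election
results, in order to compare the regression of one score on another between
three political milieus. The nonparametric and the Gaussian ellipsoids
disagreed, and the authors asked whether even the nonparametric model holds for
these data. There is a reason for doubt. Regions differ in schooling, language
and income. These differences are related to the vote, and they act on all the
pupils of a region. An effect of this kind can produce disjoint ellipsoids for
identical components (see Section~\ref{SecModel}).

This is the ecological fallacy \cite{Robinson}. Regional means cannot tell a
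difference between components \cite{Goodman} from an effect of the region itself
\cite{Freedman}. Point identification is usually obtained by assuming that
regional deviations are unrelated to the concentrations \cite{King}, possibly
after adjustment for observed covariates; see \cite{MK} for a recent general
treatment. Without such an assumption one obtains bounds \cite{CM,Jiang}. Most
of this work uses only regional averages of the outcome. The data of \cite{MM}
contain more, since the variables of every subject are recorded and only its
component is missing.

We will show that such data suffice to remove confounding of a very general
form. Every region may have its own arbitrary regression function and
conditional scale for every variable. The restriction is that the same
transformation acts on all components of the region. Then the distribution of
each component in each region is identified, provided that there are at least
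$M(M+1)$ regions with concentrations in general position
(Theorem~\ref{ThId}). Nothing is assumed about the components: no moments,
densities, symmetry, independence or genericity. If the regions do not rescale,
$2M$ regions in general position suffice, twice the number needed without
confounding. With $2M-1$ regions all differences between the component means can
be reversed without changing the law of the data (Theorem~\ref{ThSharp}).

For affine effects and a fixed number of large regions we obtain asymptotically
normal estimates and confidence ellipsoids (Theorems~\ref{ThCLT}
and~\ref{ThEll}). This needs one more rank condition on the concentrations, and
components which have fourth moments, charge no hyperplane and are not all
equal. The rate $n^{-1/2}$ is not uniform. For pure shifts, under a rank
condition and bounded sixth moments, the minimax rate for a difference of means
is $n^{-1/6}$ (Theorem~\ref{ThRate}).

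Several earlier ideas are close to ours. Changes of variance between groups
serve as a source of identification in \cite{Graham,Lewbel,Rigobon}. Models for
the individuals behind an ecological regression are discussed in \cite{Gelman},
and sample-specific affine effects on a parametric mixture are used in
\cite{Lee}. A single mixture of regressions with unknown error laws is
identified in \cite{KL,Ma}, when the errors are independent of the regressors
and the regression functions are not parallel. We need neither assumption, and
our results apply when there are no regressors at all. Sending the argument of a
transform to infinity, as in Lemma~\ref{LemShift}, is also a tool of \cite{KL}.
The use of the third cumulant to find a sign, and the rate $n^{-1/6}$, are
familiar from two-component normal mixtures \cite{Feller,HK,WY}. We know of no
earlier identification theorem for arbitrary components under unrestricted
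regional effects, even for shifts.

The paper proceeds as follows. Section~\ref{SecModel} describes the model.
Identification is proved in Section~\ref{SecId}, and its limits are discussed in
Section~\ref{SecSharp}. The estimator is studied in Section~\ref{SecEst}, and
the ellipsoids are constructed in Section~\ref{SecEll}. Section~\ref{SecSmall}
treats small regions and uniform rates. Some open questions are listed in
Section~\ref{SecConcl}.

\section{The model}\label{SecModel}

Independent subjects are observed in $G$ regions, $n_g$ of them in region $g$,
and $n=n_1+\dots+n_G$. Subject $j$ of region $g$ belongs to an unobserved
component $\kappa_{gj}\in\{1,\dots,M\}$, $M\ge2$. The concentrations
\[
p_g^m=\pr\{\kappa_{gj}=m\}
\]
are known and \emph{positive}. We write $p_g=(p_g^1,\dots,p_g^M)^T$ and call
$(p_1,\dots,p_G)$ the \emph{design}. Given $\kappa_{gj}=m$, the subject has a
latent vector $\zeta_{gj}\in\R^d$ with an unknown distribution $F_m$. We observe
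\begin{equation}\label{EqModel}
\xi_{gj}=T_g(\zeta_{gj}),
\end{equation}
where $T_g$ is the unknown nonrandom \emph{effect} of the region. It belongs to
the group $\cT$ of all maps of the form
\begin{equation}\label{EqT}
(Tz)^i=s_i(z^1,\dots,z^{i-1})\,z^i+h_i(z^1,\dots,z^{i-1}),\qquad i=1,\dots,d,
\end{equation}
with Borel functions $s_i>0$ and $h_i$ (constants if $i=1$). We also use two
subgroups. In $\cT_0$ all $s_i\equiv1$. In $\cTa$ the $s_i$ are constant and the
$h_i$ are affine. No relation between $T_g$ and $p_g$ is excluded. Already the
effects from $\cTa$ can give each region any mean vector and any nonsingular
covariance matrix.

Let $T\nu$ be the image of a measure $\nu$ under $T$. Put
$F_p=\sum_mp^mF_m$ for $p\in\R^M$, and $\bar F=\sum_mF_m$. The distribution of
the $m$-th component in region $g$ and the distribution of the data there are
\[
Q_{g,m}=T_gF_m,\qquad Q_g=\sum_{m=1}^Mp_g^mQ_{g,m}=T_gF_{p_g}.
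\]
The $F_m$ and $T_g$ can be determined only up to a common transformation, so the
objects of interest are the $Q_{g,m}$.

The last coordinate of $\xi$ is the response $Y$, and
$\bX=(1,\xi^1,\dots,\xi^{d-1})^T$ is the vector of regressors. For $z\in\R^d$ we
write $y=z^d$ and $\bx=(1,z^1,\dots,z^{d-1})^T$. When they exist, the regression
coefficients of component $m$ in region $g$ are the least squares coefficients
of $Y$ on $\bX$ under $Q_{g,m}$. The model of \cite{MM}, with an intercept,
corresponds to $T_g=\id$. A simple special case of \eqref{EqModel} is
\begin{equation}\label{EqSimple}
Y=\bX^T(\bb^{\kappa}+\mathbf c_g)+\varepsilon,\qquad
\E[\bX\varepsilon\mid\kappa]=0,
\end{equation}
where the law of $(\bX,\varepsilon)$ given $\kappa$ is the same in all regions
and the vectors $\mathbf c_g$ are arbitrary. The differences $\bb^k-\bb^l$ are
then common to all regions.

Suppose in \eqref{EqSimple} that all components are identical, $\bb^m=\bb$, and
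that $\mathbf c_g=\sum_mp_g^m\beta^m$. Then $\E\bX Y$ is linear in $p_g$, and the
estimator of \cite{LM,MM} for the $k$-th component converges to $\bb+\beta^k$.
So it can show any differences at all between identical components.

Let us describe the conditions on the design. A \emph{form} of degree $r$ is a
homogeneous polynomial of degree $r$ in $p\in\R^M$. The real forms of degree $r$
make up a space of dimension $N_r=\binom{M+r-1}{r}$. A set $I$ of regions is
\emph{$r$-determining} if no nonzero form of degree $r$ vanishes at all $p_g$,
$g\in I$.
\begin{enumerate}
\item[$(U_r)$] The set of all regions is $r$-determining.
\item[$(C_r)$] There is a set $\cJ$ of regions with the following property. For
every partition $\cJ=I_+\cup I_-\cup I_0$ into possibly empty sets with
$|I_+|,|I_-|\le|\cJ|/2$, either $I_0$ is $r$-determining, or the system
\begin{equation}\label{EqC}
u(p_g)=0\ \ (g\in I_+),\qquad v(p_g)=0\ \ (g\in I_-),\qquad
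u(p_g)=v(p_g)\ \ (g\in I_0)
\end{equation}
for forms $u,v$ of degree $r$ has only the zero solution.
\end{enumerate}
These are rank conditions on known matrices. Condition $(U_1)$ is the usual
nonsingularity of the Gram matrix of concentrations \cite{LM,MM}. Condition
$(C_r)$ resembles the complement property in phase retrieval \cite{Balan}. Taking
$I_0=\cJ$ shows that $(C_r)$ implies $(U_r)$. Multiplication by $\one^Tp$, which
equals one on the design, shows that $(U_{r+1})$ implies $(U_r)$.

\begin{lem}\label{LemDesign}
For Lebesgue almost all designs, $(U_r)$ holds if $G\ge N_r$, and $(C_r)$ holds
if $G\ge2N_r$. If $M=2$, then $(C_1)$ holds whenever $p_g^1$ takes at least four
values, and $(C_2)$ whenever it takes at least seven.
\end{lem}

\begin{proof}
Write $N=N_r$. Each requirement says that some polynomial in the design is not
zero, so it suffices to satisfy each of them by one design. No nonzero form
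vanishes on the open simplex. Hence the simplex contains an $r$-determining set
of $N$ points, which gives $(U_r)$.

For $(C_r)$ let $|\cJ|=2N$. Partitions with $|I_0|\ge N$ are covered by the
preceding argument. Otherwise the numbers $N-|I_+|$, $N-|I_-|$, $N-|I_0|$ are
nonnegative and sum to $N$. Split the $N$ points into three groups of these
sizes, and assign to each of $I_+,I_-,I_0$ the points outside its group. By
\eqref{EqC}, two of $u$, $v$, $u-v$ vanish at each point. So $u=v=0$.

If $M=2$, any $r+1$ distinct points are $r$-determining. For $r=1,2$ take $3r+1$
distinct points as $\cJ$. If $|I_0|\le r$, then one of $I_\pm$ has exactly $r+1$
points and the other two sets together have $2r\ge r+1$ points. So \eqref{EqC}
gives $u=v=0$.
\end{proof}

A family $(\nu_g)_{g=1}^G$ of elements of a real vector space is said to be
\emph{of degree $r$} if $\nu_g=\nu(p_g)$ for a form $\nu$ of degree $r$ with
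coefficients in that space. Equivalently, $\sum_gc_g\nu_g=0$ for every $c\in\R^G$
such that $\sum_gc_gu(p_g)=0$ for all real forms $u$ of degree $r$. Families of
degree one are called \emph{linear}. They are also of degree two.

\section{Identification of the components}\label{SecId}

\begin{thm}\label{ThId}
Consider two models $(F_m,T_g)$ and $(F'_m,T'_g)$ with the same design. Assume
one of the following.
\begin{enumerate}
\item[1.] All effects belong to $\cT$, and $(C_1)$ and $(C_2)$ hold.
\item[2.] All effects belong to $\cT_0$, and $(C_1)$ holds.
\end{enumerate}
If $Q_g=Q'_g$ for all $g$, then $Q_{g,m}=Q'_{g,m}$ for all $g$ and $m$.
\end{thm}

By Lemma~\ref{LemDesign}, the design conditions hold for almost all designs with
$G\ge M(M+1)$ in the first case, and with $G\ge2M$ in the second. The exceptional
designs do not depend on $d$, on the components or on the effects.

The proof shows that unequal transformations always destroy the linear
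dependence of $F_{p_g}$ on $p_g$. We start with shifts of the real line.

\begin{lem}\label{LemShift}
Assume $(C_r)$. Let $\nu$ be a form of degree $r$ whose coefficients are finite
signed measures on $\R$, with $\nu(p_g)(\R)\ne0$ for all $g$. If the measures
$\nu(p_g)$ shifted by $h_g\in\R$ form a family of degree $r$, then
$h_1=\dots=h_G$.
\end{lem}

\begin{proof}
Take Fourier transforms. For each $t\in\R$ there are complex forms $\varphi_t$,
$\varphi'_t$ of degree $r$ with
\begin{equation}\label{EqFourier}
e^{\ii th_g}\varphi_t(p_g)=\varphi'_t(p_g),\qquad g=1,\dots,G.
\end{equation}
Here $\varphi_t(p_g)$ is the transform of $\nu(p_g)$, so it is nonzero for small
$|t|$. Let $h$ be a median of $(h_g)_{g\in\cJ}$. Let $I_+,I_-,I_0$ be the subsets
of $\cJ$ on which $h_g-h$ is positive, negative and zero.

If $I_0$ is $r$-determining, \eqref{EqFourier} gives
$\varphi'_t=e^{\ii th}\varphi_t$. Then $e^{\ii t(h_g-h)}=1$ for all $g$ and all
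small $t$, so $h_g=h$.

Suppose that it is not. For $w\in\mathbb C$ consider the linear system
\[
e^{w(h_g-h)}u(p_g)=v(p_g),\qquad g\in\cJ,
\]
in the $2N_r$ coefficients of $u$ and $v$. For $w=\ii t$ with small $t$ it has
the nonzero solution $(\varphi_t,e^{-\ii th}\varphi'_t)$. Its minors of order
$2N_r$ are entire functions of $w$, so they vanish identically. Thus the rank is
less than $2N_r$ for real $w$ as well. Divide the equations with $g\in I_+$ by
$e^{w(h_g-h)}$ and let $w\to+\infty$. The limit is the system \eqref{EqC}, whose
rank is therefore less than $2N_r$. This contradicts $(C_r)$.
\end{proof}

To treat scales, we use the logarithm of the distance between two subjects of
the same region. It is not affected by a shift, it turns a scale into a shift,
and its law is quadratic in the concentrations.

\begin{lem}\label{LemScale}
Let $H_1,\dots,H_M$ be finite nonnegative measures on $\R$, let
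$H_p=\sum_mp^mH_m$, and let $t_g(y)=s_gy+h_g$ with $s_g>0$. Assume $(C_1)$, and
assume either $(C_2)$ or $s_1=\dots=s_G$. If the family $(t_gH_{p_g})$ is linear,
then $t_1=\dots=t_G$ almost everywhere with respect to $\bar H=\sum_mH_m$.
\end{lem}

\begin{proof}
We may assume $\bar H\ne0$. Each $H_{p_g}$ is equivalent to $\bar H$, since the
concentrations are positive. If $\bar H$ is concentrated at a point $y_0$, then
$t_g$ acts as the shift by $t_g(y_0)-y_0$, and Lemma~\ref{LemShift} with $r=1$
applies.

Otherwise we first show that $(C_2)$ forces the $s_g$ to be equal. For a finite
signed measure $\nu$, let $\Lambda(\nu)$ be the image of $\nu\otimes\nu$,
restricted to $\{y\ne y'\}$, under the map $(y,y')\mapsto\log|y-y'|$. Then
$p\mapsto\Lambda(H_p)$ is a form of degree two, and $\Lambda(H_{p_g})$ has
positive mass. The measure $\Lambda(t_gH_{p_g})$ is $\Lambda(H_{p_g})$ shifted by
$\log s_g$. These measures form a family of degree two, because $(t_gH_{p_g})$ is
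linear. By Lemma~\ref{LemShift} with $r=2$, all $s_g$ equal some $s$.

Now apply Lemma~\ref{LemShift} with $r=1$ to the images of the $H_m$ under
$y\mapsto sy$. It gives $h_1=\dots=h_G$.
\end{proof}

\begin{lem}\label{LemRigid}
Let $R_g\in\cT$ and assume $(C_1)$ and $(C_2)$, or let $R_g\in\cT_0$ and assume
$(C_1)$. If the family $(R_gF_{p_g})$ is linear, then $R_1=\dots=R_G$ holds
$\bar F$-almost everywhere.
\end{lem}

\begin{proof}
Replacing $R_g$ by $R_1^{-1}R_g$, we may assume $R_1=\id$. We show by induction
on $i$ that $(R_gz)^i=z^i$ for $\bar F$-almost all $z$. Suppose that this is known
for the first $i-1$ coordinates. Let $\mu$ be the marginal of $\bar F$ on these
coordinates (a one-point space if $i=1$). Write the marginal of $F_m$ on the
first $i$ coordinates as $\mu(dx)H_m^x(dy)$, with finite nonnegative measures
$H_m^x$. The corresponding marginal of $R_gF_{p_g}$ is
\[
\mu(dx)\,(t_g^xH^x_{p_g})(dy),\qquad t_g^x(y)=s_{g,i}(x)y+h_{g,i}(x),
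\]
where $s_{g,i}$ and $h_{g,i}$ are the functions \eqref{EqT} of $R_g$.

Linearity of a family means finitely many linear relations. By uniqueness of
disintegration, they hold for $(t_g^xH^x_{p_g})$ at $\mu$-almost every $x$. For
these $x$, Lemma~\ref{LemScale} gives $t_g^x(y)=t_1^x(y)=y$ for almost all $y$
with respect to $\sum_mH_m^x$. This completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThId}]
Put $R_g=(T'_g)^{-1}T_g$. Then $R_gF_{p_g}=F'_{p_g}$ is a linear family. By
Lemma~\ref{LemRigid}, $R_gF_m=R_1F_m$ for all $g$ and $m$. Hence
$\sum_mp_g^m(R_1F_m-F'_m)=0$ for all $g$, and $(U_1)$ gives
$F'_m=R_1F_m=R_gF_m$. Applying $T'_g$ we get $T'_gF'_m=T_gF_m$.
\end{proof}

\section{Limits of identification}\label{SecSharp}

The number $2M$ cannot be reduced, even for constant shifts and smooth
components. We state this for $d=1$. Adding regressors independent of the
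response and of the component gives the same result for the intercepts when
$d>1$.

\begin{thm}\label{ThSharp}
Let $d=1$ and $G\le2M-1$, and let $\mu\in\R^M$ be a vector whose entries are not
all equal. For almost all designs there are two models with the same
$Q_1,\dots,Q_G$ and the following properties.
\begin{enumerate}
\item[1.] All components have positive smooth densities and finite moments of
all orders.
\item[2.] In the first model the effects are shifts, and the means of the
components are $\mu_m+\mathrm{const}$.
\item[3.] In the second model $T'_g=\id$ for all $g$, and the means of the
components are $-\mu_m+\mathrm{const}$.
\end{enumerate}
\end{thm}

\begin{proof}
By Fubini's theorem it is enough to take $G=2M-1$. Put $\gamma=-2\mu$,
$h_g=\gamma^Tp_g$ and
\[
\omega_g(t)=\int_0^{h_g}e^{\ii ty}\,dy,\qquad\text{so that}\qquad
e^{\ii th_g}=1+\ii t\,\omega_g(t).
\]
Let $\bK(t)$ be the $(2M-1)\times2M$ matrix with rows
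$(\omega_g(t)p_g^T,\,-p_g^T)$.

The function $\gamma^Tp$ is not constant on the simplex. Therefore
$(\gamma^Tp)(u^Tp)-v^Tp$ vanishes on the simplex only if $(u,v)$ is a multiple of
$(\one,\gamma)$. These polynomials thus form a space of dimension $2M-1$. So for
almost all designs $\bK(0)$ has rank $2M-1$, and its kernel is spanned by
$(\one,\gamma)$.

The vector of signed maximal minors of $\bK(t)$ lies in the kernel of $\bK(t)$.
Multiply it by a real constant so that it equals $(\one,\gamma)$ at $t=0$, and
denote the result by $(\varphi(t),\chi(t))$. Its entries are real polynomials in
the $\omega_g(t)$. Hence $\varphi_m$ and $\chi_m$ are Fourier transforms of
compactly supported real signed measures $\nu_m$ and $\rho_m$, with masses $1$
and $\gamma_m$. The equation $\omega_gp_g^T\varphi=p_g^T\chi$ gives
\begin{equation}\label{EqKer}
e^{\ii th_g}\,p_g^T\varphi(t)=p_g^T\bigl(\varphi(t)+\ii t\chi(t)\bigr).
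\end{equation}

Let $k_\sigma$ be the logistic density with scale $\sigma$. It satisfies
$|dk_\sigma/dy|\le k_\sigma/\sigma$. Put
\[
f_m=\nu_m*k_\sigma,\qquad f'_m=f_m-\rho_m*\frac{dk_\sigma}{dy}.
\]
Since $e^{-|x|/\sigma}\le k_\sigma(y-x)/k_\sigma(y)\le e^{|x|/\sigma}$, both
$f_m/k_\sigma$ and $f'_m/k_\sigma$ tend to one uniformly as $\sigma\to\infty$. For
large $\sigma$ we thus obtain positive smooth probability densities with
exponential tails. By \eqref{EqKer}, $\sum_mp_g^mf_m$ shifted by $h_g$ equals
$\sum_mp_g^mf'_m$. These are the two models.

Let $a,a'\in\R^M$ be the vectors of means of $f_m$ and $f'_m$, and let $w,w'$ be
the vectors of their second moments. By construction $a'-a=\gamma$. The two
models have the same variance in each region, which means that
\[
h_g\,(a+a')^Tp_g=(w'-w)^Tp_g.
\]
So $(a+a',\,w'-w)$ is in the kernel of $\bK(0)$, and $a+a'$ is a multiple of
$\one$. Up to such multiples, $a=-\gamma/2=\mu$ and $a'=-\mu$.
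\end{proof}

\begin{note}
Two natural enlargements of $\cT$ destroy identification for any number of
regions.

The first allows nonlinear distortions of a variable. Let $d=1$, $M=2$,
$T_g=\id$, and let the components have densities $2y$ and $2(1-y)$ on $[0,1]$.
The distribution function of $Q_g$ is quadratic on $[0,1]$. The same data arise
from two identical uniform components if $T'_g$ is the inverse of this function.

The second allows rotations. Let $d=M=2$, and let the components have densities
$\rho(r)(1+\operatorname{Re}w_me^{2\ii\vartheta})$ in polar coordinates, with
$|w_m|<1$ and $w_1/w_2\notin\R$. Replacing both $w_m$ by their conjugates only
rotates each mixture. The rotation which restores the mixture does not restore
its components.
\end{note}

\section{Aligned least squares estimator}\label{SecEst}

In this section and the next, $G$ and the design are fixed and $T_g\in\cTa$.
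Choose any region as the reference and give it number $1$. Replacing $F_m$ by
$T_1F_m$ and $T_g$ by $T_gT_1^{-1}$, we may assume $T_1=\id$. Let $\bb^m$ be the
regression coefficients of the $m$-th component in this region, and let
$\bb\in\R^{Md}$ be the vector which stacks them. In the case \eqref{EqSimple}
their differences are the same as in any other region.

We first align the regions by making their distributions as close to a linear
family as possible. The distance is based on empirical characteristic functions
\cite{FM}; it is the Gaussian kernel distance of \cite{Gretton}. Let $S_1=\id$,
and let $\theta$ collect the coefficients of $S_2,\dots,S_G\in\cTa$. It ranges
over an open subset of a Euclidean space, and its true value $\theta_0$
corresponds to $S_g=T_g^{-1}$. Let $\Pi$ be the orthogonal projection of $\R^G$
onto $\{c:\sum_gc_gp_g=0\}$, and let $W$ be the standard normal law on $\R^d$. In
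the space $L^2(W;\mathbb C^G)$, regarded as a real Hilbert space, define
\[
Z_n(\theta)(t)=\Pi\Bigl(\frac1{n_g}\sum_{j=1}^{n_g}
\exp(\ii t^TS_g\xi_{gj})\Bigr)_{g=1}^G,\qquad Z(\theta)=\E Z_n(\theta).
\]
Note that $Z(\theta_0)=0$. The criterion has the explicit form
\[
J_n(\theta)=\|Z_n(\theta)\|^2=\sum_{g,g'}\frac{\Pi_{gg'}}{n_gn_{g'}}
\sum_{j,j'}\exp\Bigl(-\frac12|S_g\xi_{gj}-S_{g'}\xi_{g'j'}|^2\Bigr).
\]
Let $\hat\theta$ be any estimator with
$J_n(\hat\theta)\le\inf_\theta J_n(\theta)+n^{-2}$. No compact parameter set has
to be chosen.

Then we apply the weighted least squares of \cite{LM} to the aligned data. With
$e_k$ denoting a standard basis vector, put
\[
\Gamma_n=\sum_g\frac{n_g}np_gp_g^T,\qquad
a_{g;n}^k=\frac{n_g}n\,e_k^T\Gamma_n^{-1}p_g,\qquad
\psi(z;\beta)=\bx(y-\bx^T\beta),
\]
so that $\sum_ga_{g;n}^kp_g^m=\delta_{km}$. The estimator $\hat\bb^k$ is the
solution of the linear equation $\Psi_n^k(\hat\theta,\beta)=0$, where
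\[
\Psi_n^k(\theta,\beta)=\sum_g\frac{a_{g;n}^k}{n_g}\sum_{j=1}^{n_g}
\psi(S_g\xi_{gj};\beta).
\]

Some more notation is needed for the dispersion matrix. Let $\pi_g=\lim n_g/n$
and $a_g^k=\lim a_{g;n}^k$. Let $\dot Z$ be the derivative of $Z$ at $\theta_0$,
and let $\dot Z^*$ be its adjoint. Put
\begin{gather*}
\bH=\dot Z^*\dot Z,\qquad \bD_k=\int\bx\bx^T\,dF_k,\qquad
\bB_k=\sum_ga_g^k\,\partial_\theta\E\psi(S_g\xi_{g1};\bb^k)\big|_{\theta_0},\\
r_g(\xi)=\dot Z^*\bigl[t\mapsto\Pi e_g\exp(\ii t^TT_g^{-1}\xi)\bigr],\\
\eta_g^k(\xi)=\bD_k^{-1}\bigl(a_g^k\,\psi(T_g^{-1}\xi;\bb^k)
-\bB_k\bH^{-1}r_g(\xi)\bigr).
\end{gather*}
Finally, let $\eta_g$ stack $\eta_g^1,\dots,\eta_g^M$, and let
\begin{equation}\label{EqV}
\bV=\sum_{g=1}^G\pi_g^{-1}\Cov\eta_g(\xi_{g1}).
\end{equation}

\begin{thm}\label{ThCLT}
Assume that
\begin{enumerate}
\item[1.] The design is fixed, $T_g\in\cTa$, and $n_g/n\to\pi_g>0$ for all $g$.
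\item[2.] Each $F_m$ has finite fourth moments and gives zero mass to every
affine hyperplane.
\item[3.] The design satisfies $(C_1)$, $(C_2)$ and $(U_{d+3})$. If the $F_m$
have Lebesgue densities, $(U_4)$ may replace $(U_{d+3})$.
\item[4.] The distributions $F_1,\dots,F_M$ are not all equal.
\end{enumerate}
Then $\bH$ and $\bV$ are nonsingular, $\hat\theta-\theta_0=O_P(n^{-1/2})$, and
$\sqrt n(\hat\bb-\bb)\weak N(0,\bV)$.
\end{thm}

The main point is the nonsingularity of $\bH$. It follows from an infinitesimal
version of Lemma~\ref{LemRigid}. A vector field $A=(A^1,\dots,A^d)$ is called
\emph{triangular} if each $A^i$ is an affine function of $z^1,\dots,z^i$.
Derivatives of measures are taken in the sense of distributions.

\begin{lem}\label{LemInf}
Let assumptions 2--4 of Theorem~\ref{ThCLT} hold, and let $A_1,\dots,A_G$ be
triangular fields. If the family $\dv(A_gF_{p_g})$ is linear, then
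$A_1=\dots=A_G$.
\end{lem}

\begin{proof}
1. Let $\nu$ be a finite signed measure with a finite first moment, such that
$|\nu|$ charges no hyperplane, and let $A$ be triangular. We claim that
\begin{equation}\label{EqNoInv}
\dv(A\nu)=0\quad\Longrightarrow\quad A=0\ \text{ or }\ \nu=0.
\end{equation}
Let $\Phi_\tau$ be the flow of $A$. For a test function $q$,
\[
\frac d{d\tau}\int q\circ\Phi_\tau\,d\nu
=\int A^T\nabla(q\circ\Phi_\tau)\,d\nu=0.
\]
So the flow preserves $\nu$, and hence $|\nu|$. Suppose $A\ne0$, and let $A^i$ be
its first nonzero coordinate. The flow fixes $z^1,\dots,z^{i-1}$, and
$A^i(\Phi_\tau z)=e^{\lambda\tau}A^i(z)$ with $\lambda=\partial_iA^i$. Thus the
bounded function $\sign(A^i(z))\arctan z^i$ increases strictly along the flow
outside the $|\nu|$-null set $\{A^i=0\}$. Its integral with respect to $|\nu|$ is
conserved, so $\nu=0$.

2. We show by induction on $i$ that the family $(A_g^i)$ is linear. Suppose that
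this is known for the coordinates before $i$. Let $F_m^{(i)}$ be the marginal of
$F_m$ on the first $i$ coordinates, and let $\mu=\sum_mF_m^{(i)}$. This measure
charges no hyperplane of $\R^i$. Since the fields are triangular, passing to
marginals shows that the family
\begin{equation}\label{EqMarg}
\sum_{j\le i}\partial_j\bigl(A_g^jF^{(i)}_{p_g}\bigr)
\end{equation}
is linear. Let $f_m=dF_m^{(i)}/d\mu$ and $\ell_z(p)=\sum_mf_m(z)p^m$. We may take
$f_m\ge0$ and $\sum_mf_m=1$ everywhere, so that $\ell_z(p_g)>0$.

Suppose first that every $f_m$ is $\mu$-a.e.\ constant. Then all $F_m^{(i)}$
equal $\mu/M$. If $\sum_gc_gp_g=0$, apply \eqref{EqNoInv} in $\R^i$ to $\mu$ and
to the first $i$ coordinates of $\sum_gc_gA_g$. This gives $\sum_gc_gA_g^i=0$, as
required.

Suppose now that some $f_m$ is not a.e.\ constant. The terms of \eqref{EqMarg}
with $j<i$ are of degree two by the induction hypothesis, hence so is the term
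with $j=i$. A finite signed measure annihilated by $\partial_i$ is zero.
Therefore the family $(A_g^iF_{p_g}^{(i)})$ is of degree two. So for $\mu$-almost
every $z$ there is a quadratic form $\chi_z$ with
\[
A_g^i(z)=\chi_z(p_g)/\ell_z(p_g),\qquad g=1,\dots,G.
\]
Divide these points $z$ by a suitable level of $f_m$ into two sets $E$ and $E'$
of positive measure. For $z\in E$ and $z'\in E'$ the forms $\ell_z$ and
$\ell_{z'}$ are different. They are not proportional, since their coefficients
sum to one. Each of $E$, $E'$ contains an affine basis of $\R^i$, because $\mu$
charges no hyperplane.

Fix $z\in E$ and write it as an affine combination $\sum_{j=0}^i\tau_jz_j$ of
points of $E'$. The functions $A_g^i$ are affine, so
\[
\frac{\chi_z}{\ell_z}=\sum_{j=0}^i\tau_j\frac{\chi_{z_j}}{\ell_{z_j}}
\]
on the design. Clearing the denominators gives an equality of forms of degree
$i+3\le d+3$. By $(U_{d+3})$ it holds identically. Thus $\ell_z$ divides
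$\chi_z\prod_j\ell_{z_j}$, and so it divides $\chi_z$. Hence $(A_g^i(z))$ is a
linear family for every $z\in E$. Since $E$ contains an affine basis, $(A_g^i)$
is linear.

If the $F_m$ have densities, $E'$ has positive Lebesgue measure. By integration
in polar coordinates, some line through $z$ then contains two points of $E'$.
Using only these two points we get forms of degree four, so $(U_4)$ suffices.

3. Now $A_g=A(p_g)$, where $A(p)$ is a triangular field linear in $p$. By
assumption $\dv(A(p_g)F_{p_g})=\Upsilon(p_g)$ for a linear form $\Upsilon$. By
$(U_2)$,
\[
\dv(A(p)F_p)=(\one^Tp)\,\Upsilon(p)\qquad\text{for all }p\in\R^M.
\]
If $\one^Tv=0$, then \eqref{EqNoInv} gives $A(v)=0$ or $F_v=0$. The space
$\{v:\one^Tv=0\}$ is not a union of two proper subspaces, and $F_v$ does not
vanish identically on it, by assumption 4. So $A(v)$ vanishes on this space, and
$A_g-A_1=A(p_g-p_1)=0$.
\end{proof}

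\begin{proof}[Proof of Theorem \ref{ThCLT}]
1. At first we show that $\|Z(\theta^{(l)})\|\to0$ implies
$\theta^{(l)}\to\theta_0$. Assumption 4 is not used in this part. Pass to a
subsequence along which, for each $g$, one of two things happens. Either
$S_g^{(l)}$ converges to an affine map $S_g$, possibly singular, or its norm
tends to infinity and the normalized maps converge. In the latter case
$|S_g^{(l)}\xi|\to\infty$ for all $\xi$ outside a hyperplane. So the measures
$S_g^{(l)}Q_g$ converge vaguely to some $\nu_g$. If the limit map exists and is
nonsingular, call $g$ \emph{regular}; then $\nu_g$ is a probability measure which
charges no hyperplane. For other $g$, the measure $\nu_g$ is zero or is
concentrated on a hyperplane.

Let $\sum_gc_gp_g=0$ and $\sigma_l=\sum_gc_gS_g^{(l)}Q_g$. The Fourier transform
$\hat\sigma_l$ tends to zero in $L^2(W)$. Hence, for every $z$,
\[
\int e^{-|x-z|^2/2}\,\sigma_l(dx)=\int\hat\sigma_l(t)e^{-\ii t^Tz}\,W(dt)\to0.
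\]
The convolution of $\sum_gc_g\nu_g$ with a Gaussian is therefore zero, and so is
this measure. Thus $(\nu_g)$ is linear.

Remove the finitely many hyperplanes which carry the nonregular $\nu_g$. The
remaining masses form a linear family $u^Tp_g$, equal to $1$ for regular $g$ and
to $0$ otherwise. The form $(u^Tp)(u^Tp-\one^Tp)$ vanishes on the design, so
$u=0$ or $u=\one$ by $(U_2)$. Region 1 is regular, hence all regions are. Now
$S_g\in\cTa$, and Lemma~\ref{LemRigid} gives $S_gT_g=\id$ almost everywhere. As
$\bar F$ charges no hyperplane, $S_g=T_g^{-1}$.

2. Let $\hat Q_g$ be the empirical measure of region $g$, and put
$\nu=\hat Q_g-Q_g$. For every $S\in\cTa$,
\[
\int\Bigl|\int e^{\ii t^TS\xi}\,\nu(d\xi)\Bigr|^2W(dt)
=\iint e^{-|S\xi-S\xi'|^2/2}\,\nu(d\xi)\nu(d\xi')\le2\sup_E|\nu(E)|,
\]
where $E$ ranges over ellipsoids, the level sets of the inner integrand. They
form a Vapnik--Chervonenkis class, so the supremum tends to zero in probability
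\cite{VW}. Thus $\sup_\theta\|Z_n(\theta)-Z(\theta)\|=o_P(1)$. It follows that
$\|Z(\hat\theta)\|=o_P(1)$, and $\hat\theta$ is consistent by part 1.

3. A direction in the parameter space is a collection of triangular fields
$\dot S_g$ with $\dot S_1=0$. Put $A_g=\dot S_g\circ T_g$; these fields are
triangular too. The value of $\dot Z$ in this direction is
\[
t\mapsto\Pi\Bigl(\int\ii t^TA_g(z)\,e^{\ii t^Tz}\,F_{p_g}(dz)\Bigr)_{g=1}^G.
\]
The integrals are the Fourier transforms of $-\dv(A_gF_{p_g})$, and they are
continuous in $t$. If the value is zero, Lemma~\ref{LemInf} gives $A_g=A_1=0$.
So $\dot Z$ is injective and $\bH$ is nonsingular.

4. The second derivative of $Z_n$ is bounded, uniformly in $\theta$, by a
constant times $\sum_g\int(1+|\xi|^2)\,d\hat Q_g=O_P(1)$. Its first derivative at
$\theta_0$ tends to $\dot Z$ in probability, and
$\|Z_n(\theta_0)\|=O_P(n^{-1/2})$. So for any consistent $\tilde\theta$,
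\begin{equation}\label{EqLin}
Z_n(\tilde\theta)=Z_n(\theta_0)+\dot Z(\tilde\theta-\theta_0)
+o_P(|\tilde\theta-\theta_0|).
\end{equation}
Since $\|Z_n(\hat\theta)\|\le\|Z_n(\theta_0)\|+n^{-1}$ and $\dot Z$ is injective,
$\hat\theta-\theta_0=O_P(n^{-1/2})$. Put
$\theta^*=\theta_0-\bH^{-1}\dot Z^*Z_n(\theta_0)$. By \eqref{EqLin} and the
Pythagorean theorem,
\[
J_n(\hat\theta)=J_n(\theta^*)+\|\dot Z(\hat\theta-\theta^*)\|^2+o_P(n^{-1}).
\]
Hence $\hat\theta-\theta^*=o_P(n^{-1/2})$, that is,
\[
\hat\theta-\theta_0=-\bH^{-1}\sum_g\int r_g\,d(\hat Q_g-Q_g)+o_P(n^{-1/2}).
\]

The function $\Psi_n^k$ is quadratic in $\theta$ and affine in $\beta$. Its
coefficients are weighted empirical moments of order at most two, and
$\E\Psi_n^k(\theta_0,\bb^k)=\int\psi(z;\bb^k)\,dF_k=0$. The matrix
$-\partial_\beta\Psi_n^k(\hat\theta,\beta)$ tends in probability to $\bD_k$, which
is nonsingular by assumption 2. Therefore
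\begin{align*}
\hat\bb^k-\bb^k
&=\bD_k^{-1}\bigl(\Psi_n^k(\theta_0,\bb^k)+\bB_k(\hat\theta-\theta_0)\bigr)
+o_P(n^{-1/2})\\
&=\sum_g\int\eta_g^k\,d(\hat Q_g-Q_g)+o_P(n^{-1/2}).
\end{align*}
The functions $r_g$ are bounded and $\psi$ is quadratic in $z$. The central limit
theorem in each region gives the limit $N(0,\bV)$.

5. It remains to show that $\bV$ is nonsingular. The projection $\Pi$ annihilates
the vector $(p_g^m)_{g=1}^G$, so $\sum_gp_g^mr_g(T_gz)=0$ for all $z$.
Consequently,
\begin{equation}\label{EqEta}
\sum_gp_g^m\,\eta_g^k(T_gz)=\delta_{km}\bD_k^{-1}\psi(z;\bb^k).
\end{equation}
Suppose $\lambda^T\bV\lambda=0$, where $\lambda$ stacks
$\lambda_1,\dots,\lambda_M\in\R^d$. Then every $\lambda^T\eta_g(T_gz)$ is constant
$F_{p_g}$-a.e., and hence $F_m$-a.e. By \eqref{EqEta}, the product
$(\lambda_m^T\bD_m^{-1}\bx)(y-\bx^T\bb^m)$ is $F_m$-a.e.\ constant. Its mean is
zero, so it vanishes a.e. If $\lambda_m\ne0$, this puts $F_m$ on at most two
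hyperplanes, contrary to assumption 2. So $\lambda=0$.
\end{proof}

\section{Confidence ellipsoids for $\bb^k$ and their differences}\label{SecEll}

Define $\hat\eta_g$ in the same way as $\eta_g$, with $\theta_0$, $\bb^k$,
$a_g^k$ replaced by $\hat\theta$, $\hat\bb^k$, $a_{g;n}^k$. In this definition
$\dot Z$ is replaced by the derivative of $Z_n$ at $\hat\theta$, and $\bD_k$ and
$\bB_k$ by $-\partial_\beta\Psi_n^k$ and $\partial_\theta\Psi_n^k$ at
$(\hat\theta,\hat\bb^k)$. Let $\hat\bV_n$ be the sum over $g$ of $n/n_g$ times
the sample covariance matrix of $\hat\eta_g(\xi_{gj})$, $j=1,\dots,n_g$. This
matrix is nonnegative definite by construction.

Let $\bL$ be a $q\times Md$ matrix of rank $q$. For example, $\bL\bb$ can be
$\bb^k$, or $\bb^k-\bb^l$, or all such differences from one component together.
Put
\[
B_\alpha=\bigl\{\beta\in\R^q:\
n(\beta-\bL\hat\bb)^T(\bL\hat\bV_n\bL^T)^{-1}(\beta-\bL\hat\bb)
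\le Q^{\chi^2_q}(1-\alpha)\bigr\},
\]
where $Q^{\chi_q^2}$ is the quantile function of the $\chi^2_q$ distribution.

\begin{thm}\label{ThEll}
Let the assumptions of Theorem~\ref{ThCLT} hold, and let $0<\alpha<1$. Then
$\hat\bV_n\to\bV$ in probability, the diameter of $B_\alpha$ is $O_P(n^{-1/2})$,
and
\[
\lim_{n\to\infty}\pr\{\bL\bb\notin B_\alpha\}=\alpha.
\]
\end{thm}

\begin{proof}
All the substituted quantities are consistent, by the proof of
Theorem~\ref{ThCLT}. Hence
$|\hat\eta_g(\xi)-\eta_g(\xi)|\le o_P(1)(1+|\xi|^2)$ uniformly in $\xi$. The
fourth moments are finite, so the law of large numbers gives $\hat\bV_n\to\bV$.
The matrix $\bL\bV\bL^T$ is nonsingular. This gives the order of the diameter,
and the quadratic form at $\beta=\bL\bb$ converges weakly to $\chi_q^2$.
\end{proof}

\begin{note}
If $\bL\bb$ consists of differences between components, the case
$F_1=\dots=F_M$ can be covered too. Let $J_n^0$ be the infimum of the criterion
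with $\Pi$ replaced by the projection orthogonal to the constant vectors. Add the
point $0$ to $B_\alpha$ whenever $J_n^0\le n^{-1/2}$.

If all components are equal, then $J_n^0=O_P(n^{-1})$, and the true value $0$ is
covered with probability tending to one. Otherwise $J_n^0$ tends to a positive
limit, and the set is unchanged with probability tending to one. Indeed, the new
criterion dominates the old one. By parts 1 and 2 of the proof of
Theorem~\ref{ThCLT}, a zero limit would mean that all $F_{p_g}$ coincide, and
then all $F_m$ coincide by $(U_1)$. So the enlarged set has asymptotic coverage
at least $1-\alpha$ under assumptions 1--3 alone. Like Theorem~\ref{ThEll}, this
is a statement for each fixed model, and it is not uniform.
\end{note}

\section{Small regions and uniform rates}\label{SecSmall}

Now let the effects be arbitrary shifts of all variables, $T_gz=z+h_g$ with
$h_g\in\R^d$. The number of regions and the design may depend on $n$, and the
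regions may be so small that their effects cannot be estimated. The covariance
matrix $\Sigma_k$ of $F_k$ determines the slopes of the $k$-th regression, and it
is the same in all regions. So is the difference of mean responses
\[
\Delta=\int y\,dF_k-\int y\,dF_l,\qquad k\ne l.
\]
Both can be estimated explicitly by a cubic version of the weights of \cite{LM}.

Let $\mathbf q(p)$ be the vector of all monomials of degree three. For $v\in\R^M$
put
\[
\Gamma_n^{(3)}=\sum_g\frac{n_g}n\mathbf q(p_g)\mathbf q(p_g)^T,\qquad
a_g(v)=\frac{n_g}n\,\mathbf q(v)^T\bigl(\Gamma_n^{(3)}\bigr)^{-1}\mathbf q(p_g).
\]
Let $\hat C_g$ be the unbiased sample covariance matrix in region $g$, and let
\[
\hat k_g=\frac{n_g}{(n_g-1)(n_g-2)}\sum_{j=1}^{n_g}(Y_{gj}-\bar Y_g)^3
\]
be the unbiased estimate of the third cumulant of the response there. Define
\[
\hat\Sigma_k=\sum_ga_g(e_k)\hat C_g,\qquad
\hat\Delta=\Bigl(\frac12\sum_ga_g(e_k-e_l)\,\hat k_g\Bigr)^{1/3},
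\]
where the real cube root is taken.

\begin{thm}\label{ThRate}
Assume that
\begin{enumerate}
\item[1.] The effects are shifts, and $n_g\ge3$ for all $g$.
\item[2.] The least eigenvalue of $\Gamma_n^{(3)}$ is at least $c_0>0$.
\item[3.] $\int|z|^6\,dF_m\le K$ for all $m$.
\end{enumerate}
Then there is a constant $C$, depending only on $M,d,c_0,K$, such that
\[
\E\|\hat\Sigma_k-\Sigma_k\|\le Cn^{-1/2},\qquad
\E|\hat\Delta-\Delta|\le C\min\bigl(n^{-1/6},\,n^{-1/2}\Delta^{-2}\bigr).
\]
Conversely, for every design and every estimator $\tilde\Delta$,
\[
\sup\E|\tilde\Delta-\Delta|\ge\tfrac12(4n)^{-1/6}.
\]
The supremum is over models with shift effects and normal components which have
the unit covariance matrix and means of norm at most one.
\end{thm}

Thus $n^{-1/6}$ is the minimax rate under assumptions 1--3, as soon as $K$ is
large enough to admit these normal components.

\begin{proof}
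1. For every cubic form $u$ and every $v\in\R^M$,
\begin{equation}\label{EqWeights}
\sum_ga_g(v)u(p_g)=u(v),\qquad
\sum_g\frac{a_g(v)^2}{n_g}
=\frac1n\mathbf q(v)^T\bigl(\Gamma_n^{(3)}\bigr)^{-1}\mathbf q(v)
\le\frac{|\mathbf q(v)|^2}{c_0n}.
\end{equation}
The statistics $\hat C_g$ and $\hat k_g$ do not depend on $h_g$. They are
$U$-statistics of orders two and three, so their variances are at most $C/n_g$.
Put $m_j(p)=\int y^j\,dF_p$. The means of $\hat C_g$ and $\hat k_g$ are the
values at $p_g$ of the cubic forms
\begin{gather*}
(\one^Tp)^2\int zz^T\,dF_p-(\one^Tp)\int z\,dF_p\int z^T\,dF_p,\\
(\one^Tp)^2m_3(p)-3(\one^Tp)\,m_2(p)m_1(p)+2m_1(p)^3.
\end{gather*}
The first form equals $\Sigma_k$ at $p=e_k$. The second equals $2\Delta^3$ at
$p=e_k-e_l$, where $\one^Tp=0$. By \eqref{EqWeights} and independence of the
regions, $\hat\Sigma_k$ and $\hat\Delta^3$ are unbiased for $\Sigma_k$ and
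$\Delta^3$, with variances at most $C/n$. The bound for $\hat\Delta$ now follows
from Jensen's inequality and
\[
|a-b|^3\le4|a^3-b^3|,\qquad 3b^2|a-b|\le4|a^3-b^3|.
\]

2. For the lower bound we use the Hermite expansion, as in \cite{WY}. Let
$|\delta|\le1$. Take $F_k=N(\delta e_d,I)$, $F_m=N(0,I)$ for $m\ne k$, and
$h_g=-p_g^k\delta e_d$. Then $\Delta=\delta$. The regressors are independent of
the response, and their law does not depend on $\delta$.

In region $g$ the response has the density $f_\delta(y)=\E\phi(y-\delta U)$. Here
$\phi$ is the standard normal density, and $U$ is the indicator of
$\{\kappa=k\}$ minus $p_g^k$, so that $\E U=0$ and $|U|\le1$. Jensen's inequality
gives $f_{-\delta}\ge e^{-1/2}\phi$. In terms of the Hermite polynomials,
\[
f_\delta=\phi\sum_{j\ge0}\frac{\delta^j\E U^j}{j!}\,\mathrm{He}_j .
\]
Therefore
\[
\int\frac{(f_\delta-f_{-\delta})^2}{f_{-\delta}}
\le4e^{1/2}\sum_{j\ge3,\ j\text{ odd}}\frac{\delta^{2j}}{j!}\le2\delta^6 .
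\]
For $\delta=(4n)^{-1/6}$, the Kullback--Leibler divergence between the laws of
the whole sample under $\delta$ and $-\delta$ is at most $1/2$. By Pinsker's
inequality their total variation distance is at most $1/2$. So one of the two
risks is at least $\delta/2$.
\end{proof}

The models used in the lower bound satisfy assumptions 2 and 4 of
Theorem~\ref{ThCLT}, and $\Delta$ is a difference of intercepts in them. So no
estimator can have the rate of that theorem uniformly.

\section{Concluding remarks}\label{SecConcl}

We have shown that the components of a mixture with known concentrations need
not have the same distribution in all regions. With enough regions in general
position, they are identified when every region applies its own unknown
transformation \eqref{EqT} to all of them. For three components and simple
regression, the setting of the example in \cite{MM}, almost every design with 12
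regions gives identification. Almost every design with 15 regions satisfies the
design condition of Theorem~\ref{ThCLT} for components with densities. No
simulations or data analysis were carried out. The precision on real data will
depend on how widely the concentrations vary.

Some questions remain open. The least number of regions in general position
needed for the whole group $\cT$ is only known to lie between $2M$ and $M(M+1)$.
The ellipsoids were constructed for affine effects, although identification
holds for all effects from $\cT$. We do not claim that the estimator is
efficient, and its criterion is not convex. Finally, the exact uniform rate was
found only for shifts.

\end{document}
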